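\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Binary Entropy Inequalities from the Sign of an Integrand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the inequality $\alpha_kH(x^k)\geq x^{k-1}H(x)$ for
real $k\geq 1$ and $0\leq x\leq 1$, where $H$ is the binary entropy and
$\alpha_k>0$ solves $\alpha_k(1+\alpha_k)^{k-1}=1$. Wakhare derived this
inequality from a conjecture on polynomial roots, and Ho later proved it
unconditionally. We keep one concavity observation of Ho and replace the rest
of his argument by a single identity. Up to an additive constant, the logarithm
of the ratio of the two sides is an integral over $[x^k,x]$, and at the
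extremal point this interval covers exactly the negative part of the integrand.
We also shorten the proof of Wakhare's formulas for the $(k+1)$-st derivative
of $x^{k-r}H(x^r)$, for integers $k\geq r\geq 1$, and show that his root
conjecture fails for infinitely many coprime pairs $(k,r)$.
\end{abstract}
\maketitle

\section{Introduction}

Frankl's union-closed sets conjecture predicts that if a finite family of sets
is closed under unions and has a nonempty member, then some element lies in at
least half of its members. Gilmer \cite{Gilmer22} used entropy to obtain the
first constant fraction, and the papers \cite{AHS22,CL22,Pebody22,Sawin22}
raised his constant to $\frac{3-\sqrt5}{2}$. These improvements rest on the
case $k=2$ of inequality \eqref{mainineq} below, which goes back to Boppana;
see \cite{Boppana23} for his proof and its history. Yuster \cite{Yuster23} met
the inequality for integers $k\geq2$ while studying approximate $k$-union
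closed families, and settled $k=3,4$. Wakhare
\cite[Conjecture 1]{Wakhare25} proposed it for real exponents, and Ho
\cite{Ho26} proved it in that generality. The purpose of this paper is to give
a simpler proof.

We use natural logarithms and write $H(x):=-x\log x-(1-x)\log(1-x)$, with
$H(0)=H(1)=0$.

\begin{thm}\label{thm:main}
Let $k\geq1$ be real, and let $\alpha_k$ be the unique positive solution of
\begin{equation}\label{alphafunc}
\alpha_k(1+\alpha_k)^{k-1}=1.
\end{equation}
Then
\begin{equation}\label{mainineq}
\alpha_kH(x^k)\geq x^{k-1}H(x),\qquad 0\leq x\leq1.
\end{equation}
For $k>1$, equality holds if and only if $x\in\{0,\frac1{1+\alpha_k},1\}$.
\end{thm}

There are two earlier approaches to real exponents. The first, due to Wakhare,
counts roots in the manner of Boppana and Yuster. For integers $k\geq r\geq1$,
put
\begin{align}
h_{k,r}(x)&:=\sum_{j=0}^{k-1}x^{rj}\sum_{v=0}^j
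   \frac{(-1)^{j-v}}{v+1}\binom{rv+k}{k}\binom{k}{j-v},\label{hdef}\\
p_{k,r}(x)&:=\alpha_{k/r}\,k(1-x^r)^kh_{k,k}(x)-r(1-x^k)^kh_{k,r}(x).
   \label{pdef}
\end{align}
His \textbf{root conjecture} \cite[Conjecture 2]{Wakhare25} asserts that for
$k>r$ the polynomial $p_{k,r}$ has exactly two roots in $(0,1)$, counted with
multiplicity. His main theorem \cite[Theorem 3]{Wakhare25} says that the root
conjecture for one pair $(k,r)$ implies \eqref{mainineq} for the exponent
$k/r$, and that the root conjecture for all coprime pairs implies
\eqref{mainineq} for all real exponents $k\geq1$. Theorem \ref{thm:main}
contains both assertions, since it gives their conclusions with no hypothesis
on $p_{k,r}$.

The second approach, due to Ho, is unconditional and is the simplest that we
know of. He computes the limits of $x^{k-1}H(x)/H(x^k)$ at both endpoints,
which equal $1/k$, and proves that $\alpha_k>1/k$. By compactness the ratio
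then has an interior maximum. He transforms the equation for a critical point
into $U(x)=U(x^k)$, where
\begin{equation}\label{Udef}
U(t):=\frac{\log t\,\log(1-t)}{H(t)},\qquad 0<t<1,
\end{equation}
and solves it by writing $1/U$ as a sum of two concave logarithmic means.

We take the function $U$ and this concavity argument from Ho
\cite[Lemma 4]{Ho26}, and reproduce the latter in full in \eqref{Uconcave}. Our
contribution is the identity \eqref{key}, from which the inequality and its
equality case can be read off together. It removes the two endpoint limits, the
bound on $\alpha_k$, the compactness argument and the analysis of critical
points. In their place we use only that an integral is least when taken over
the set where the integrand is negative. This is the idea behind the
Neyman--Pearson lemma and the bathtub principle \cite[Theorem 1.14]{LL01}.

Wakhare's reduction depends on the following formulas
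\cite[Theorem 4]{Wakhare25}. Our proof of Theorem \ref{thm:main} does not use
them, but they too have a short proof. The generalized Stirling numbers
$S(n,\ell|1,\beta,\gamma)$ are defined in \eqref{stirdef}.

\begin{thm}\label{thm:deriv}
For integers $k\geq r\geq1$ and real $0<x<1$,
\begin{align}
\left(\frac d{dx}\right)^{k+1}x^{k-r}H(x^r)
&=-r\cdot k!\sum_{v=0}^\infty\binom{rv+k}{k}\frac{x^{rv-1}}{v+1}
   \label{series}\\
&=-\frac{r\cdot k!}{x(1-x^r)^k}\,h_{k,r}(x)\label{rational}\\
&=-\sum_{\ell=0}^{k-1}\ell!\,S(k,\ell+1|1,r,k-r)\,r^{\ell+2}
   \frac{x^{r\ell-1}}{(1-x^r)^{\ell+1}}.\label{stirling}
\end{align}
\end{thm}

We obtain \eqref{series} by termwise differentiation, as Wakhare does. He then
uses finite differences for \eqref{rational}, and Laplace transforms of a
Dobi\'nski type formula for \eqref{stirling}. We get both from one substitution
in the definition of the Stirling numbers.

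Finally, the series \eqref{series} shows that Theorem \ref{thm:main} could not
have been reached by proving the root conjecture.

\begin{prop}\label{prop:roots}
Let $k=6d+4$ and $r=4d+3$, where $d$ is a sufficiently large integer. Then $k$
and $r$ are coprime, and $p_{k,r}$ has at least three distinct roots in
$(0,1)$.
\end{prop}

This does not decide the case $r=1$ of the root conjecture, which was posed
earlier by Yuster \cite[Conjecture 3.9]{Yuster23}.

Section \ref{sec:def} fixes notation, and Section \ref{sec:deriv} proves
Theorem \ref{thm:deriv}. Section \ref{sec:ineq} proves Theorem \ref{thm:main},
and can be read directly after \eqref{gprime}. Section \ref{sec:roots} proves
Proposition \ref{prop:roots}, on which neither theorem depends.

\section{Definitions}\label{sec:def}

Following Chase and Lovett \cite{CL22}, we work with the
\textbf{normalized entropy}
\[
g(t):=\frac{H(t)}t=-\log t-\left(\frac1t-1\right)\log(1-t),\qquad 0<t<1.
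\]
It is positive, and its derivative is
\begin{equation}\label{gprime}
g'(t)=\frac{\log(1-t)}{t^2}.
\end{equation}

Write $(z)_n:=z(z-1)\cdots(z-n+1)$, with $(z)_0=1$. The \textbf{generalized
Stirling numbers} of Hsu and Shiue \cite{HS98}, with first parameter $1$, are
the coefficients in the polynomial identity
\begin{equation}\label{stirdef}
(z)_n=\sum_{\ell=0}^nS(n,\ell|1,\beta,\gamma)
      \prod_{i=0}^{\ell-1}(z-\gamma-i\beta).
\end{equation}
Multiplying by $z-n=(z-\gamma-\ell\beta)+(\ell\beta-n+\gamma)$ recovers the
recurrence for these numbers that is used in \cite{Wakhare25}.

\section{Entropy derivatives}\label{sec:deriv}

\begin{proof}[Proof of Theorem \ref{thm:deriv}]
Expand \eqref{gprime} as $g'(t)=-\sum_{v\geq0}t^{v-1}/(v+1)$ and integrate. For
some constant $C$, this gives
\[
x^{k-r}H(x^r)=x^kg(x^r)
=Cx^k-rx^k\log x-\sum_{v=1}^\infty\frac{x^{rv+k}}{v(v+1)}.
\]
The $(k+1)$-st derivatives of $x^k$, $x^k\log x$ and $x^{rv+k}$ are $0$, $k!/x$
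and $rv\cdot k!\binom{rv+k}{k}x^{rv-1}$. Differentiating the power series
termwise therefore proves \eqref{series}.

Abbreviate $S_\ell:=S(k,\ell|1,r,k-r)$. Substituting $z=rv+k$ in
\eqref{stirdef} gives
\[
(rv+k)_k=\sum_{\ell=0}^kS_\ell\,r^\ell(v+1)_\ell.
\]
At $v=-1$ this reads $S_0=(k-r)_k$, which is zero because $0\leq k-r<k$. For
integers $v\geq0$, division by $v+1$ now yields
\[
\frac{k!}{v+1}\binom{rv+k}{k}
=\sum_{\ell=0}^{k-1}\ell!\,S_{\ell+1}\,r^{\ell+1}\binom v\ell.
\]
Put $y=x^r$, multiply by $y^v$ and sum over $v$. Since
$\sum_{v\geq0}\binom v\ell y^v=y^\ell/(1-y)^{\ell+1}$, we obtain
\begin{equation}\label{gf}
k!\sum_{v=0}^\infty\binom{rv+k}{k}\frac{y^v}{v+1}
=\sum_{\ell=0}^{k-1}\ell!\,S_{\ell+1}\,r^{\ell+1}\frac{y^\ell}{(1-y)^{\ell+1}}.
\end{equation}
Multiplying by $-r/x$ proves \eqref{stirling}. If we instead multiply
\eqref{gf} by $(1-y)^k/k!$, the right side becomes a polynomial in $y$ of
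degree less than $k$, while the coefficient of $y^j$ on the left is the inner
sum in \eqref{hdef}. The product is thus $h_{k,r}(x)$, which proves
\eqref{rational}.
\end{proof}

\section{Entropy inequality}\label{sec:ineq}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The two sides of \eqref{mainineq} agree if $k=1$ or $x\in\{0,1\}$, so let $k>1$
and $0<x<1$. Put $a:=\frac1{1+\alpha_k}$. By \eqref{alphafunc} we have
$a^{k-1}=\alpha_k$ and $a^k=1-a$. As $U(t)=U(1-t)$, the function $U$ takes the
same value $c>0$ at $a^k$ and at $a$. Moreover,
\begin{equation}\label{Uconcave}
\frac1{U(t)}=\frac{t-1}{\log t}+\frac{-t}{\log(1-t)}
=\int_0^1\bigl(t^s+(1-t)^s\bigr)\,ds
\end{equation}
is strictly concave in $t$, because the integrand is for each $0<s<1$. Hence
$U<c$ on $(a^k,a)$, and $U>c$ outside $[a^k,a]$.

By \eqref{gprime}, we have $-\frac{g'(t)}{g(t)}=\frac{U(t)}{t\log(1/t)}$.
Integrate this over $[x^k,x]$ and use
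$\int_{x^k}^x\frac{dt}{t\log(1/t)}=\log k$ to get
\begin{equation}\label{key}
\log\frac{H(x^k)}{x^{k-1}H(x)}
=c\log k+\int_{x^k}^x\frac{U(t)-c}{t\log(1/t)}\,dt.
\end{equation}
The integrand is negative on $(a^k,a)$ and positive outside $[a^k,a]$, so its
integral over $[a^k,a]$ is strictly smaller than its integral over any other
closed subinterval of $(0,1)$. Therefore
\[
\frac{H(x^k)}{x^{k-1}H(x)}\geq\frac{H(a^k)}{a^{k-1}H(a)}
=\frac{H(1-a)}{\alpha_kH(a)}=\frac1{\alpha_k},
\]
with equality exactly when $x=a$.
\end{proof}

We remark that the shape of $U$ is forced by the theorem. The second derivative
of \eqref{key} at $x=a$ is $(1+k\alpha_k)U'(a)/(a\log(1/a))$, and $a$ runs
through $(\frac12,1)$ as $k$ runs through $(1,\infty)$. Any proof of
\eqref{mainineq} for all real $k>1$ thus also shows that $U$ is nondecreasing
on $(\frac12,1)$. The function $U$ appears already in the work of Tops{\o}e
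\cite{Topsoe01}, whose logarithmic bounds for $H$ state that
$\log2\leq U\leq1$.

\section{Real roots}\label{sec:roots}

The idea is that for large $k$ and suitable $x$, a single term dominates the
two series from which $p_{k,r}$ is built.

\begin{proof}[Proof of Proposition \ref{prop:roots}]
Coprimality follows from $3r-2k=1$. Write $\alpha:=\alpha_{k/r}$. Since
$1<k/r<2$, equation \eqref{alphafunc} gives $\frac12\leq\alpha\leq1$. Put
$w_i:=\binom{k+i}{k}x^i$. Comparing \eqref{series} with \eqref{rational}, for
$0<x<1$ we have
\begin{equation}\label{pseries}
\frac{p_{k,r}(x)}{(1-x^r)^k(1-x^k)^k}
=\alpha k\sum_{v=0}^\infty\frac{w_{kv}}{v+1}
 -r\sum_{v=0}^\infty\frac{w_{rv}}{v+1}
=\sum_{i=0}^\infty c_iw_i,
\end{equation}
where $|c_i|\leq k$, and $c_i=0$ unless $i$ is a multiple of $k$ or of $r$. In
increasing order, these multiples begin
\[
0,\quad 4d+3,\quad 6d+4,\quad 8d+6,\quad 12d+8,\quad 12d+9,\quad
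16d+12,\quad 18d+12,\quad 20d+15.
\]
Let $m$ be one of $r,k,2r,3k$. The list shows that $c_i=0$ for $0<|i-m|<2d$.
The four values of $c_m$ are $-r/2$, $\alpha k/2$, $-r/3$ and $\alpha k/4$, so
they alternate in sign and satisfy $|c_m|\geq k/8$. It suffices to show that
$p_{k,r}$ has the sign of $c_m$ at the point $x=m/(m+k)$, which increases with
$m$.

At this point the ratio
\[
\frac{w_i}{w_{i-1}}=\frac{1+k/i}{1+k/m},\qquad i\geq1,
\]
decreases in $i$ and equals $1$ at $i=m$. Hence $w_i\leq w_m$ for all $i$. As
$d\to\infty$ we have $m/d\to\mu\in\{4,6,8,18\}$, and the ratios at $i=m+d$ and
$i=m-d$ tend to
\[
\frac{1+6/(\mu+1)}{1+6/\mu}<1\qquad\text{and}\qquad
\frac{1+6/(\mu-1)}{1+6/\mu}>1.
\]
So there is a constant $0<\theta<1$ such that, for all large $d$, we have
$w_i\leq\theta w_{i-1}$ when $i\geq m+d$, and $w_{i-1}\leq\theta w_i$ when
$1\leq i\leq m-d$. It follows that $w_i\leq\theta^{|i-m|-d}w_m$ whenever
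$|i-m|\geq d$. For large $d$ we conclude that
\[
\sum_{i\neq m}|c_i|w_i\leq k\sum_{|i-m|\geq2d}w_i
\leq\frac{2k\theta^d}{1-\theta}\,w_m<\frac k8\,w_m\leq|c_m|w_m.
\]
Thus \eqref{pseries} has the sign of $c_m$, and $p_{k,r}$ changes sign at least
three times in $(0,1)$.
\end{proof}

\end{document}
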